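# Variance-Reduced Preference Optimization with an Inexact Reference Policy: The Exact Minimax Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward models for fine-tuning large language models are fitted to pairwise preferences and are usually misspecified. Ye et al. (2025) proved that variance-reduced preference optimization (VRPO) lowers the variance of the fit when the policy that generated the responses is known exactly. We remove this assumption and determine how much of the gain survives when the policy is known to accuracy $\varepsilon$. With $n$ comparisons, the full gain requires $\varepsilon=o(n^{-1/2})$, and beyond that scale VRPO can be worse than the baseline by an unbounded factor. A doubly centered loss retains an explicit part of the gain up to $\varepsilon=o(n^{-1/4})$. For the Bradley–Terry loss, this part is positive in every direction in which the full gain is positive. We also find the minimax trade-off between worst-case bias and worst-case variance over all estimators, with its exact constant, for every rate $\varepsilon\to0$. It is attained by clipping the eigenvalues of a kernel on response pairs. It follows that neither threshold can be improved.

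## 1 Introduction

Reinforcement learning from human feedback (RLHF) aligns a language model using judgments about which of two responses is better. Most algorithms fit the Bradley–Terry (BT) model to these judgments. Human preferences need not follow that model, and under misspecification the random choice of responses adds variance to the fit.

VRPO (Ye et al., 2025) removes this variance with a control variate built from an auxiliary preference model and the reference policy. Its main guarantee, Theorem 6.2 of that paper, is that the covariance of the estimator falls by approximately $n^{-1}A^{-1}HA^{-1}$. Here $A$ is the Hessian of the risk, and $H$ is the score covariance due to sampling the responses.

That theorem assumes a known reference policy. For an external preference dataset one typically has only a fitted substitute, and even a parametric fit to a sample of comparable size has error of order $n^{-1/2}$. The double robustness result of Ye et al. does not cover this case, because it needs a correctly specified primary model, for which $H=0$. They study a wrong reference policy together with a wrong primary model only by experiment.

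We use the fact that the two responses are independent given the prompt, whatever policy generated them. This splits $H$ into a main-effect part $H_1$ and an interaction part $H_2$. Removing $H_1$ costs a bias linear in the policy error, whereas removing $H_2$ costs only a quadratic bias.

**Our contribution:**

1. We prove a finite-sample variance reduction theorem for an inexact reference policy (Theorem 1). At $\varepsilon=0$ it recovers the expansion of Ye et al. For a doubly centered loss, it gives the reduction $n^{-1}A^{-1}H_2A^{-1}$ with negligible bias whenever $\varepsilon=o(n^{-1/4})$.
2. We show that $H_2$ and $H$ have the same null space, and that $H_2$ can be almost all of $H$ under cyclic preferences (Proposition 2 and Example 1).
3. We give an exact formula for the best bias–variance trade-off at every accuracy $\varepsilon\to0$, and an estimator that attains it (Theorem 3). The response space and the preference function may change with $n$. Table 1 shows the consequence for a fixed problem.

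| Policy error | Limit of minimax $n\cdot$MSE | Attained by |
|---|---|---|
| $\varepsilon\ll n^{-1/2}$ | $V_0$ | VRPO |
| $n^{-1/2}\ll\varepsilon\ll n^{-1/4}$ | $V_0+V_1$ | doubly centered loss |
| $n^{-1/4}\ll\varepsilon\ll1$ | $V_0+V_1+V_2$ | baseline |

*Table 1. Mean squared error (MSE) for a linear contrast of the parameter. The terms $V_1$ and $V_2$ are the contributions of $H_1$ and $H_2$ to the baseline variance.*

Section 2 reviews related work and Section 3 fixes the setting. Section 4 defines the estimators, Section 5 gives two examples, and Section 6 states the results. The proofs are in the Supplementary Material.

## 2 Related Work

We discuss work on robust RLHF, on semi-supervised estimation, and on minimax theory with approximate nuisance functions.

**Robust methods for RLHF.** The closest work is Ye et al. (2025), from which we take the setting, the target and the auxiliary model. E. Xu et al. (2025) give a doubly robust method for a different target, the preference for a policy over the reference. Frauen et al. (2026) derive efficient estimators of ranking scores for evaluating models.

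**Semi-supervised learning.** VRPO is an augmented estimator in the sense of Robins et al. (1994), as is prediction-powered inference (Angelopoulos et al., 2023). Z. Xu et al. (2025) give efficiency bounds, together with safe and efficient estimators; see also Lee and Kim (2026). Mani et al. (2025) compute the finite-sample cost of tuning the correction. These results use the true covariate law or samples from it, while our law is wrong by an amount $\varepsilon$.

Our decomposition is that of Hoeffding (1948). Kuntz et al. (2022) use independence to reduce Monte Carlo variance. The quadratic bias of a doubly centered function is an instance of Neyman orthogonality (Chernozhukov et al., 2018).

**Minimax theory with approximate nuisances.** We follow Balakrishnan et al. (2023) in assuming only that a nuisance function lies near a given estimate. They obtain minimax rates, as do Gu et al. (2026) and Hu and Simchi-Levi (2026). In our problem the baseline already converges at rate $n^{-1/2}$, so the question concerns the constant.

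Exact bias–variance trade-offs are known for convex Gaussian problems (Donoho, 1994; Low, 1995). Armstrong and Kolesár (2021) apply that theory to finitely many approximately valid moment conditions. We borrow the method of a hardest one-dimensional family from this literature. Our set of product laws is not convex, and its dimension is unbounded. We convexify it by randomizing over cells of prompts, an idea found in Dvoretzky et al. (1951) and Robins et al. (2009). The new steps are the spectral solution of the resulting problem and the construction of valid policies that realize it uniformly over response spaces.

## 3 Reinforcement Learning from Human Feedback Preliminaries

**The data.** We observe $n$ independent copies of $O=(W,Z)$, where $W=(X,Y,Y')$. The prompt $X$ has law $\mu$ on a standard Borel space. Given $X$, the responses $Y$ and $Y'$ are drawn independently from the reference policy $\pi(\cdot|X)$ on a countable set. The label $Z$ equals one, meaning that $Y'$ is preferred, with probability $p(W)$. We write $P=(\mu,\pi,p)$.

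We are given a working policy $\rho$ and an auxiliary preference model $q$. Both are treated as fixed, as they would be if trained on separate data. Put $q(1|W)=q(W)$ and $q(0|W)=1-q(W)$.

**The model.** A loss $\ell(O;\theta)$ has risk $L(\theta)=\mathbb E\ell(O;\theta)$, with minimizer $\bar\theta$ and Hessian $A=\nabla^2L(\bar\theta)$. We write $\theta_P$ and $A_P$ when $P$ varies. The main example is the BT loss, which is the cross-entropy for $p_\theta(W)=\sigma(r_\theta(X,Y')-r_\theta(X,Y))$ with $\sigma$ the sigmoid. The reward may be explicit, or implicit in a policy (Rafailov et al., 2023).

**Parameter estimation.** The baseline $\widehat\theta$ minimizes the sample average $\mathbb E_n\ell$ over $\Theta$. We use the following conditions, with $M\ge1$ and with Euclidean and operator norms.

- **(A1)** The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $M$. The functions $\ell,\nabla\ell,\nabla^2\ell$ are bounded by $M$, and $\nabla^2\ell$ is $M$-Lipschitz in $\theta$.
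- **(A2)** The ball of radius $1/M$ about $\bar\theta$ lies in $\Theta$, and $L(\theta)-L(\bar\theta)\ge\|\theta-\bar\theta\|^2/(2M)$ on $\Theta$.
- **(A3)** The order of presentation is irrelevant: $\ell(x,y,y',z;\theta)=\ell(x,y',y,1-z;\theta)$ and $p(x,y,y')+p(x,y',y)=1$, and likewise for $q$.

Ye et al. do not list the Lipschitz and growth conditions. We add them to control Taylor remainders and to identify the target. Throughout, $C$ and the constants in $O(\cdot)$ depend only on $M$ unless stated otherwise.

## 4 Variance Reduction with a Working Policy

For a function $f(x,y,y')$, placing a policy in an argument means summing that argument against the policy at $x$. Define
$$\Pi_0^\rho f=f(x,\rho,\rho),\qquad \Pi_1^\rho f=f(x,y,\rho)+f(x,\rho,y')-2f(x,\rho,\rho),\qquad \Pi_2^\rho f=f-\Pi_0^\rho f-\Pi_1^\rho f.$$
When $\rho=\pi$, these are mutually orthogonal projections. For any $\rho$, conditional independence gives
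$$\mathbb E[\Pi_1^\rho f\mid X]=f(X,\pi-\rho,\rho)+f(X,\rho,\pi-\rho),\qquad \mathbb E[\Pi_2^\rho f\mid X]=f(X,\pi-\rho,\pi-\rho).\tag{1}$$

Let $g=\mathbb E[\nabla\ell(O;\bar\theta)\mid W]$, and set
$$\Gamma_j(f)=\mathbb E[(\Pi_j^\pi f)(\Pi_j^\pi f)^\top],\qquad H_j=\Gamma_j(g).$$
The matrix of Ye et al. is $H=H_1+H_2$.

**The doubly centered loss.** Let $m_\theta(W)=\sum_zq(z|W)\ell(W,z;\theta)$. For $\gamma\in[0,1]$, define
$$\widetilde\theta_\gamma\in\arg\min_{\theta\in\Theta}\ \mathbb E_n\big[\ell(O;\theta)-\gamma\,\Pi_1^\rho m_\theta-\Pi_2^\rho m_\theta\big].\tag{2}$$
The choice $\gamma=1$ is VRPO run with $\rho$. The choice $\gamma=0$ subtracts only
$$m_\theta(X,Y,Y')-m_\theta(X,Y,\rho)-m_\theta(X,\rho,Y')+m_\theta(X,\rho,\rho).$$
It needs the same two models as VRPO and has no tuning parameter.

**Spectral clipping.** To obtain the optimal constant for a contrast $v^\top\bar\theta$ with $\|v\|=1$, we also shrink the interaction. Assume (A3). For $\beta=(\theta,\alpha)$ with $\|\alpha\|\le8M$, put $k_\beta=-\alpha^\top\nabla m_\theta$ and $h_\beta=\Pi_2^\rho k_\beta$.

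At each prompt $x$, the function $h_\beta$ is the kernel of a self-adjoint Hilbert–Schmidt operator on $L^2(\rho(\cdot|x))$. Given $\tau_+,\tau_-\ge0$, let $Q_\beta$ be the kernel obtained by clipping its eigenvalues to $[-\tau_-,\tau_+]$. Set $c_\beta=\gamma\Pi_1^\rho k_\beta+Q_\beta$.

Split the sample into halves. On each half, compute the baseline estimate, the empirical Hessian $\widehat A$ at that estimate, and a minimizer of $\|\widehat A\alpha-v\|$ over $\|\alpha\|\le 8M$. Let $\widehat\beta_i$ be the resulting pair $(\theta,\alpha)$ from the half that omits observation $i$. The estimator is
$$\widehat T=v^\top\widehat\theta-\frac1n\sum_{i=1}^nc_{\widehat\beta_i}(W_i)+\frac{\varepsilon^2(\tau_+-\tau_-)}2,\tag{3}$$
where $\varepsilon$ bounds the policy error as in Section 6.2.

## 5 Examples

Both examples use the BT loss and uniformly distributed responses, with no dependence on the prompt.

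**Example 1 (cyclic preferences).** Let $d$ be even, $y\in\{-1,1\}^d$ and $r_\theta(y)=\theta^\top y$. Let $p=\frac12+c\,y^\top\Omega y'$, where $\Omega$ is skew-symmetric and orthogonal and $0<c\le1/(2d)$. Skew forms of this kind underlie the general preference model of Zhang et al. (2024).

Here $\bar\theta=0$, $g=-c(y^\top\Omega y')(y'-y)$ and $\mathbb E[g\mid Y=y]=-c\,\Omega^\top y$. Hence $H=2c^2d\,I$ and $H_1=2c^2I$, so that
$$H_2=(1-1/d)H.$$

**Example 2 (a flat spectrum).** Let $N$ be an odd prime. The responses are pairs $(b,i)\in\{0,1\}\times\mathbb Z_N$, with reward $\theta b$. Let $(1,j)$ be preferred to $(0,i)$ with probability $\frac12+\frac14S_{ij}$, where $S_{ij}$ is the Legendre symbol of $i-j$ modulo $N$. Comparisons with equal $b$ are fair.

The rows and columns of $S$ sum to zero, and $SS^\top=NI-\mathbf 1\mathbf 1^\top$. Thus $\bar\theta=0$, $A=1/8$ and $H_1=0$. The kernel $-A^{-1}g$ equals $2S_{ij}$ on the pair $\{(0,i),(1,j)\}$ and vanishes on pairs with equal $b$. Its nonzero eigenvalues are $\pm N^{-1/2}$, each with multiplicity $N-1$.

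## 6 Theoretical results

### 6.1 Variance and MSE Reduction Guarantees

**Theorem 1 (Variance reduction with an inexact policy).** *Assume (A1), (A2), $d\le n$ and $\mathbb E\|\pi(\cdot|X)-\rho(\cdot|X)\|_1^2\le\varepsilon^2\le4$. Put $g_q=\nabla m_{\bar\theta}$, $b=\gamma\varepsilon+\varepsilon^2$ and $\Delta=d/n+b^2$. Then $\|\mathbb E\widehat\theta-\bar\theta\|=O(d/n)$,*
$$\mathbb E\widetilde\theta_\gamma-\bar\theta=A^{-1}\mathbb E[\gamma\Pi_1^\rho g_q+\Pi_2^\rho g_q]+O(\Delta)=O(b+d/n),$$
*and*
$$\operatorname{Var}(\widehat\theta)-\operatorname{Var}(\widetilde\theta_\gamma)=\frac1nA^{-1}\big\{H-\Gamma_1(g-\gamma g_q)-\Gamma_2(g-g_q)\big\}A^{-1}+O\Big(\frac\varepsilon n+\frac\Delta{\sqrt n}+\Delta^2\Big).$$
*Moreover, $0\preceq\Gamma_j(g-g_q)\preceq4M^2\|p-q\|_{L^2(P)}^2I$ for $j=1,2$.*

At $\varepsilon=0$ and $\gamma=1$, this is the bias and variance expansion of Ye et al., with their supremum norm on $p-q$ weakened to an $L^2$ norm.

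Now take $\gamma=0$ and fix $d$. If $\varepsilon=o(n^{-1/4})$ and $\|p-q\|_{L^2(P)}\to0$ at any rate, the bias is $o(n^{-1/2})$. The covariance matrix and the MSE matrix then both fall by
$$n^{-1}A^{-1}H_2A^{-1}+o(n^{-1}).$$

Ye et al. also state a lower bound on the least eigenvalue of their reduction, in terms of a multiple of $\operatorname{tr}H$. Such a bound cannot hold when $H$ is singular and nonzero. We describe the size of the gain as follows.

**Proposition 2 (Size of the retained gain).** *Consider the BT loss under (A1)–(A3). Put $e=p_{\bar\theta}-p$ and $\phi=\nabla r_{\bar\theta}$.*

*(i) The matrices $H_2$ and $H$ have the same null space.*

*(ii) If $\mathbb E[e\mid X,Y]=0$ and $\operatorname{Var}(\phi(X,Y)\mid X)\preceq\Lambda I$, then*
$$\operatorname{tr}H_1\le2\Lambda\,\mathbb Ee^2,\qquad \operatorname{tr}H=\mathbb E\big[e^2\|\phi(X,Y')-\phi(X,Y)\|^2\big].$$

The first hypothesis of (ii) says that the fitted model gets each response's average win rate right, so that the misfit is purely cyclic. If squared distances between features are of order $d\Lambda$, dropping $H_1$ loses only a fraction $O(1/d)$ of $\operatorname{tr}H$.

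### 6.2 Minimax Guarantees

Let $P_0=(\mu_0,\rho,q)$ satisfy (A1)–(A3), and write $\mathbb E_0$ for its expectation. We assume that $\mu_0$ has no atoms, which models prompts that do not repeat. Let $\mathcal P$ consist of all $P=(\mu,\pi,p)$ that satisfy (A3) and
$$\mathbb E_\mu\,\chi^2\big(\pi(\cdot|X)\,\|\,\rho(\cdot|X)\big)\le\varepsilon^2,\qquad \mathrm{TV}(\mu,\mu_0)\le\delta,\qquad\|p-q\|_{L^2(P)}\le\delta.$$

The baseline influence function at $P_0$ is $\psi=-v^\top A_{P_0}^{-1}\nabla\ell(O;\theta_{P_0})$. With $k=\mathbb E_0[\psi\mid W]$, decompose it as
$$\psi=\psi_0+\{a(X,Y)+a(X,Y')\}+h(W),$$
where $\psi_0=\psi-k+\Pi_0^\rho k$, the middle term is $\Pi_1^\rho k$, and $h=\Pi_2^\rho k$. Put
$$V_0=\mathbb E_0\psi_0^2,\qquad V_1=2\mathbb E_0a^2,\qquad V_2=\mathbb E_0h^2.$$
Let $\lambda_j(x)$ be the eigenvalues of the kernel $h$ at $x$, so that $V_2=\mathbb E_0\sum_j\lambda_j(X)^2$. Define
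$$D(\tau_+,\tau_-)=\mathbb E_0\sum_j\big\{(\lambda_j(X)-\tau_+)_+^2+(-\lambda_j(X)-\tau_-)_+^2\big\}$$
and
$$\Phi(s)=V_0+\frac{2s\varepsilon^2}{1+2s\varepsilon^2}V_1+\min_{\tau_+,\tau_-\ge0}\Big\{D(\tau_+,\tau_-)+\frac{s\varepsilon^4}4(\tau_++\tau_-)^2\Big\}.\tag{4}$$

**Theorem 3 (Exact minimax trade-off).** *Fix $M$ and a weight $\omega>0$. All other objects may depend on $n$. Suppose that $\delta\to0$, $\sqrt n\,\delta\to\infty$ and $d(\varepsilon^2+n^{-1/2})\to0$. Then, with infima over all estimators,*
$$\inf_T\ n\Big\{\sup_{P\in\mathcal P}\operatorname{Var}_P(T)+\omega\sup_{P\in\mathcal P}(\mathbb E_PT-v^\top\theta_P)^2\Big\}=\Phi(\omega n)+o(1).\tag{5}$$
*The estimator (3) attains this value when $\gamma=(1+2\omega n\varepsilon^2)^{-1}$ and $\tau_\pm$ minimize (4) at $s=\omega n$. Furthermore,*
$$\Phi(n/10)-o(1)\le\inf_T\sup_{P\in\mathcal P}n\,\mathbb E_P(T-v^\top\theta_P)^2\le\Phi(n)+o(1).\tag{6}$$

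The lower bounds require neither regularity nor unbiasedness. The three terms of (4) are the variance that remains with an exact policy, the cost of protecting the main effects, and the cost of protecting the interaction.

**Corollary 4 (Two sharp thresholds).** *In Theorem 3, fix the loss, $P_0$ and $v$. Then the limits in Table 1 hold, and are attained by $v^\top\widetilde\theta_1$, $v^\top\widetilde\theta_0$ and $v^\top\widehat\theta$, respectively. If $V_1>0$ and $n\varepsilon^2\to\infty$, the worst-case value of $n\cdot$MSE for VRPO is at least $(2+o(1))\,n\varepsilon^2V_1$, which diverges.*

The second threshold moves when the spectrum spreads out as $n$ grows. Take $P_0$ from Example 2. By symmetry and convexity, the minimum in (4) occurs at $\tau_+=\tau_-$, and it equals
$$V_2\,\frac{s\varepsilon^4}{2(N-1)+s\varepsilon^4}.$$
The threshold is therefore $(N/n)^{1/4}$. When $N\ge n$, the whole gain is retained however slowly $\varepsilon$ tends to zero.

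### 6.3 Suboptimality Guarantees

Let $J(\theta)$ be the expected reward of the policy induced by $\theta$. As in the proof of Theorem 6.3 of Ye et al., we assume that $\bar\theta$ maximizes $J$ over $\Theta$.

**Corollary 5 (Reduction in the suboptimality gap).** *In Theorem 1, fix $M$ and $d$, and let $\varepsilon=o(n^{-1/4})$ and $\|p-q\|_{L^2(P)}\to0$. If $\nabla^2J$ is bounded by $M$ and is $M$-Lipschitz, then*
$$\mathbb EJ(\widetilde\theta_0)-\mathbb EJ(\widehat\theta)=\frac1{2n}\operatorname{tr}\big\{-\nabla^2J(\bar\theta)\,A^{-1}H_2A^{-1}\big\}+o(n^{-1}),$$
*and the leading term is nonnegative.*

## 7 Conclusion

Part of the gain from VRPO comes from knowing the reference policy precisely, and part comes from the independence of the two responses. The second part tolerates much larger policy errors, and (4) gives the exact cost of those errors.

The results have three limits. For worst-case MSE, the bounds in (6) need not agree inside the transition windows; the exact statement there is (5). Our estimators use exact expectations under $\rho$, and the optimal tuning of (3) depends on $\varepsilon$ and the spectrum at $P_0$. Finally, the lower bound does not cover repeated prompts or a structural model for the reference policy.

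# Supplementary Material: Proofs

## S.1 Two preliminary lemmas

**Lemma S1.** *Assume (A1) and (A2). Let $f(O;\theta)$ satisfy the bounds of (A1) with $C$ in place of $M$. Suppose that the gradient and Hessian of $\mathbb Ef-L$ are bounded by $Cb$ on $\Theta$. Then any measurable minimizer $\theta_f$ of $\mathbb E_nf$ satisfies*
$$\|\theta_f-\bar\theta\|_{L^4}\le C(\sqrt{d/n}+b),\qquad\|\theta_f-\bar\theta+A^{-1}\mathbb E_n\nabla f(\bar\theta)\|_{L^2}\le C(d/n+b^2).$$

*Proof.* Put $S=\sup_\theta\|\mathbb E_n\nabla f(\theta)-\nabla L(\theta)\|$ and $S'=\|\mathbb E_n\nabla^2f(\bar\theta)-A\|$. The functions $u^\top\nabla f(\theta)$ and $u^\top\nabla^2f(\bar\theta)u$ are bounded and Lipschitz in $(\theta,u)$ for $\|u\|\le1$. This index set has metric entropy at most $2d\log(C/t)$ at scale $t$. Hoeffding's inequality and the tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) give
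$$\|S\|_{L^4}+\|S'\|_{L^4}\le C(\sqrt{d/n}+b).\tag{7}$$

By optimality of $\theta_f$ and convexity of $\Theta$, we have $L(\theta_f)-L(\bar\theta)\le S\|\theta_f-\bar\theta\|$. Condition (A2) then gives $\|\theta_f-\bar\theta\|\le2MS$. It also gives $\|A^{-1}\|\le M$.

If $2MS<1/M$, then $\theta_f$ is interior. Expanding $\mathbb E_n\nabla f(\theta_f)=0$ about $\bar\theta$ bounds the linearization error by $C(SS'+S^2)$. Otherwise that error is at most $3MS\le6M^3S^2$. Now apply (7). ∎

**Lemma S2.** *Let $P_0$ satisfy (A1) and (A2). Let $P$ be any law of $O$ with $\mathrm{TV}(P,P_0)\le\eta$, where $\eta$ is sufficiently small in terms of $M$. Then $P$ satisfies (A2) with constant $8M$, and $\|\theta_P-\theta_{P_0}\|+\|A_P-A_{P_0}\|\le C\eta$.*

*Proof.* The gradients and Hessians of the two risks differ by at most $2M\eta$. Hence
$$L_P(\theta)-L_P(\theta_{P_0})\ge\|\theta-\theta_{P_0}\|^2/(2M)-2M\eta\|\theta-\theta_{P_0}\|.$$
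Every minimizer is thus within $4M^2\eta$ of $\theta_{P_0}$, and the bound on $A_P$ follows.

On the ball of radius $1/(4M^2)$ about $\theta_{P_0}$, we have $\nabla^2L_P\succeq I/(2M)$, which gives the growth condition there. Outside the ball, the displayed bound is at least $\|\theta-\theta_{P_0}\|^2/(4M)\ge\|\theta-\theta_P\|^2/(16M)$. ∎

## S.2 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* **Step 1: Bias.** Let $f=\ell-\gamma\Pi_1^\rho m_\theta-\Pi_2^\rho m_\theta$. Applying (1) to $\nabla m_\theta$ and $\nabla^2m_\theta$ verifies the hypothesis of Lemma S1 with $b=\gamma\varepsilon+\varepsilon^2$. The lemma also applies to $\ell$ with $b=0$. Taking expectations proves the bias statements. Taking covariances gives
$$\operatorname{Var}(\widetilde\theta_\gamma)=n^{-1}A^{-1}\operatorname{Var}\{\nabla f(\bar\theta)\}A^{-1}+O(\Delta/\sqrt n+\Delta^2),$$
and the same formula holds for $\widehat\theta$ with $\ell$ in place of $f$.

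**Step 2: Covariance of the scores.** Pointwise, $\|(\Pi_j^\rho-\Pi_j^\pi)g_q\|\le C\|\pi(\cdot|X)-\rho(\cdot|X)\|_1$. Up to an error of $L^2$ norm $O(\varepsilon)$, therefore,
$$\nabla f(\bar\theta)=\{\nabla\ell(\bar\theta)-g+\Pi_0^\pi g\}+\Pi_1^\pi(g-\gamma g_q)+\Pi_2^\pi(g-g_q).$$
The three summands are uncorrelated. The baseline score has the same decomposition with $g_q$ replaced by zero. Subtracting the covariances proves the variance formula. The last assertion follows from $\|g-g_q\|\le2M|p-q|$, since each $\Pi_j^\pi$ is an $L^2$ contraction. ∎

*Proof of Proposition 2.* Here $g=e\{\phi(X,Y')-\phi(X,Y)\}$. This function is symmetric in the responses and vanishes when they coincide.

(i) Suppose $u^\top H_2u=0$. For almost every $x$, there is then a function $a_x$ such that $u^\top g(x,y,y')=a_x(y)+a_x(y')$ for all $y,y'$ in the countable support of $\pi(\cdot|x)$. Taking $y=y'$ gives $a_x=0$, so $u^\top Hu=0$. The converse follows from $0\preceq H_2\preceq H$.

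(ii) Antisymmetry of $e$ gives $\mathbb E[e\mid X,Y']=0$ as well. Thus $\Pi_0^\pi g=0$, which proves the formula for $\operatorname{tr}H$. The vector $g_1=\mathbb E[g\mid X,Y]$ is the conditional covariance of $e$ and $\phi(X,Y')$. Hence $\|g_1\|^2\le\Lambda\,\mathbb E[e^2\mid X,Y]$. Finally, $\operatorname{tr}H_1=2\mathbb E\|g_1\|^2$. ∎

## S.3 Proof of Theorem 3: upper bounds

Put $s=\omega n$. All estimates are uniform over $P\in\mathcal P$. Inner products at a prompt $x$ are in $L^2(\rho(\cdot|x))$. Write $u=\pi/\rho-1$, so that $\mathbb E_\mu\|u\|^2\le\varepsilon^2$.

Since $\mathrm{TV}(P,P_0)\le\varepsilon+2\delta$, Lemma S2 applies. Let $\beta_P=(\theta_P,A_P^{-1}v)$ and $\psi_P=-v^\top A_P^{-1}\nabla\ell(\theta_P)$. Then $\|\beta_P-\beta_{P_0}\|+\|\psi_P-\psi\|_\infty=o(1)$, and $k_{\beta_{P_0}}=k$.

**Step 1: Change of measure.** Let $F(x,y,y')\ge0$ be symmetric, with all row sums $\sum_{y'}F(x,y,y')\rho(y'|x)$ at most $C$. By Schur's test, its operator norm is at most $C$. Thus $|\langle1+u,F(1+u)\rangle-\langle1,F1\rangle|\le C(2\|u\|+\|u\|^2)$. Averaging over $\mu$, and then replacing $\mu$ by $\mu_0$, gives
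$$|\mathbb E_PF-\mathbb E_0F|\le C(\varepsilon+\delta).\tag{8}$$

The clipped kernels need not be uniformly bounded, but their squared row sums are. Indeed, if $(\lambda_j,e_j)$ are the eigenpairs of $h_\beta$ at a prompt, then
$$\sum_{y'}Q_\beta(y,y')^2\rho(y')\le\sum_j\lambda_j^2e_j(y)^2=\sum_{y'}h_\beta(y,y')^2\rho(y')\le C.\tag{9}$$

Clipping is also a contraction in Hilbert–Schmidt norm. To see this, take complete eigenbases $(\lambda_i,e_i)$ and $(\lambda'_j,e'_j)$ of two operators. Their difference has entries $(\lambda_i-\lambda_j')\langle e_i,e_j'\rangle$, and clipping cannot increase the absolute value of any entry.

The kernel $k_\beta$ is Lipschitz in $\beta$ in supremum norm. Applying (8) to $(c_\beta-c_{\beta'})^2$ therefore yields
$$\mathbb E_P(c_\beta-c_{\beta'})^2\le C(\|\beta-\beta'\|^2+\varepsilon+\delta).\tag{10}$$
Since $h_\beta1=0$, we have $Q_\beta1=0$, and so $\mathbb E_PQ_\beta=\mathbb E_\mu\langle u,Q_\beta u\rangle$. Together with (1), this gives
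$$-\tau_-\varepsilon^2\le\mathbb E_PQ_\beta\le\tau_+\varepsilon^2,\qquad|\mathbb E_P(c_\beta-c_{\beta'})|\le C\varepsilon\|\beta-\beta'\|.\tag{11}$$

**Step 2: Linearization.** The vector $A_P^{-1}v$ is feasible in the definition of the fitted $\alpha$. That fit is therefore within $C\|\widehat A-A_P\|$ of $A_P^{-1}v$. Lemma S1 and (7) give $\mathbb E_P\|\widehat\beta_i-\beta_P\|^2\le Cd/n$.

Condition on one half of the sample, and apply (10) and (11) to the other half. Replacing $\widehat\beta_i$ by $\beta_P$ in (3) causes a mean squared error of at most $C\{\varepsilon^2d/n+(d/n+\varepsilon+\delta)/n\}=o(1/n)$. By Lemma S1 and $d=o(\sqrt n)$,
$$\widehat T-v^\top\theta_P=\mathbb E_n(\psi_P-c_{\beta_P})+\tfrac12\varepsilon^2(\tau_+-\tau_-)+o_{L^2}(n^{-1/2}).\tag{12}$$

**Step 3: Variance.** By (10), $\mathbb E_P(\psi_P-c_{\beta_P})^2=\mathbb E_P(\psi-c_{\beta_{P_0}})^2+o(1)$. Replacing $p$ by $q$ changes the last expectation by at most $C\delta(1+\|c_{\beta_{P_0}}\|_{L^2(P)})$, because $c_{\beta_{P_0}}$ does not involve $Z$. This change is $o(1)$ by (8) and (9).

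Now apply (8) to $\sum_zq(z|W)(\psi-c_{\beta_{P_0}})^2$. Orthogonality under $P_0$ gives
$$n\operatorname{Var}_P(\widehat T)\le V_0+(1-\gamma)^2V_1+D(\tau_+,\tau_-)+o(1).\tag{13}$$

**Step 4: Bias.** By (1) and Cauchy–Schwarz, $|\mathbb E_P\Pi_1^\rho k_{\beta_P}|\le\varepsilon\{\sqrt{2V_1}+o(1)\}$. Also $\gamma\varepsilon\le s^{-1/2}$. By (11) and (12), the absolute bias is at most $b_1+b_2+o(n^{-1/2})$, where
$$b_1=\gamma\varepsilon\sqrt{2V_1},\qquad b_2=\varepsilon^2(\tau_++\tau_-)/2.$$
We have $sb_1^2=\gamma(1-\gamma)V_1$. Comparison with $\tau_\pm=0$ in (4) gives $sb_2^2\le V_2$. The eigenvalues of $h$ are bounded, so optimality of $\tau_\pm$ also gives $b_2\le C\varepsilon^2$. Thus $sb_1b_2\le Cs\gamma\varepsilon^3\le C\varepsilon$.

It follows that $s$ times the squared bias is at most $\gamma(1-\gamma)V_1+sb_2^2+o(1)$. Adding (13) gives $\Phi(s)+o(1)$. This proves the upper bound in (5), and the choice $\omega=1$ proves the upper bound in (6). ∎

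## S.4 Proof of Theorem 3: lower bounds

We construct a path of laws under which the two responses are slightly dependent. Each law on the path is a limit of members of $\mathcal P$, so an information inequality along the path bounds every estimator.

Put $s=\omega n$ and fix $\eta\in(0,1)$. Terms written $o(\cdot)$ may depend on $\eta$, but the constants $C$ do not. We assume $\varepsilon>0$. If $\varepsilon=0$, Steps 2–4 apply with $\gamma=1$, $R_\pm=0$ and $B=\eta$, and the policy is left unchanged.

**Step 1: The direction of the path.** Let $\gamma=(1+2s\varepsilon^2)^{-1}$ and $\zeta=\eta/(\sqrt s\,\varepsilon^2)$. Choose $\tau_\pm$ to minimize the expression in braces in (4), subject to $\tau_\pm\ge\zeta$. This constraint will keep the perturbations uniformly small. Since the eigenvalues are bounded, $\tau_\pm\le\zeta+C$.

Put $\tau=(\tau_++\tau_-)/2$. Define positive semidefinite operators, and their mean traces, by
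$$R_+=(h-\tau_+)_+,\qquad R_-=(-h-\tau_-)_+,\qquad\nu_\pm=\mathbb E_0\operatorname{tr}R_\pm.$$
The inequality $(\lambda-\zeta)_+\le\lambda^2/(4\zeta)$ and (9) show that their kernels satisfy
$$R_\pm(x,y,y)\le C/\zeta.\tag{14}$$
The same inequality permits differentiation of $D$ under the expectation. The first-order conditions are
$$\nu_\pm\le s\varepsilon^4\tau/2,\quad\text{with equality if }\tau_\pm>\zeta.\tag{15}$$

Set $R=R_+-R_-$, and define
$$\psi^*=\psi_0+(1-\gamma)\Pi_1^\rho k+R,\qquad U=\mathbb E_0(\psi^*)^2,\qquad G=\mathbb E_0\psi\psi^*,$$
$$B_1=\sqrt{\gamma(1-\gamma)V_1},\qquad B_2=\sqrt s\,\varepsilon^2\tau,\qquad B=(1+\eta)(B_1+B_2).$$
We have $B_2\ge\eta$, and comparison with $\tau_\pm=\zeta$ gives $B_2^2\le V_2+\eta^2$. By (15),
$$\mathbb E_0hR=\mathbb E_0R^2+\tau_+\nu_++\tau_-\nu_-\ge\mathbb E_0R^2+B_2^2-\eta B_2.$$
Orthogonality of the three components of $\psi^*$ now gives
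$$G\ge U+B_1^2+B_2^2-C\eta,\qquad U+B_1^2+B_2^2=V_0+(1-\gamma)V_1+D(\tau_+,\tau_-)+B_2^2\ge\Phi(s).$$
Since $B_1=\gamma\varepsilon\sqrt{2sV_1}$ and $B_2\le\eta+C\sqrt s\,\varepsilon^2$, we also have $B_1B_2\le C(\eta+\varepsilon)$. Consequently,
$$2G-U-B^2\ge\Phi(s)-C(\eta+\varepsilon).\tag{16}$$

**Step 2: Random policies.** Put $\kappa=2/(\sqrt sB)$, which is at most $2/(\eta\sqrt s)$, and let $K_\pm=\kappa R_\pm$. By (14) and positive semidefiniteness, $\|K_\pm\|_\infty\le C\varepsilon^2/\eta^2=o(1)$.

At each prompt, let $\mathcal G_\pm$ be a centered Gaussian process on the support of $\rho$, with covariance $K_\pm$. The Cholesky recursion constructs it, measurably in the prompt, from a single sequence of standard normal variables. Define
$$\xi_\pm(y)=\tfrac14\sin\{4\mathcal G_\pm(y)\}-\sum_{y'}\tfrac14\sin\{4\mathcal G_\pm(y')\}\rho(y').$$
Then $|\xi_\pm|\le1/2$ and $\langle\xi_\pm,1\rangle=0$. Averaging over the Gaussian variables, $\xi_\pm$ has mean zero and $\|\xi_\pm\|^2$ has mean at most $\operatorname{tr}K_\pm$.

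Before centering, the covariance of the sine process is
$$\tfrac1{16}\exp\{-8K_\pm(y,y)-8K_\pm(y',y')\}\sinh\{16K_\pm(y,y')\}=\{1+o(1)\}K_\pm(y,y'),$$
uniformly in $(x,y,y')$. Centering applies $\Pi_2^\rho$ to this kernel, and $\Pi_2^\rho$ is an $L^2(P_0)$ contraction that fixes $K_\pm$. The covariance $\Sigma_\pm$ of $\xi_\pm$ therefore satisfies
$$\|\Sigma_\pm\|_\infty=o(1),\qquad\|\Sigma_\pm-\kappa R_\pm\|_{L^2(P_0)}=o(\kappa).\tag{17}$$

For $t\in[0,1]$, put $\kappa_t=(t-\frac12)\kappa$ and $a_t=\kappa_t(1-\gamma)a$. Let $\xi$ equal $\xi_+$ with probability $t$, and $\xi_-$ otherwise. Consider the prompt law, random policy and label law
$$d\mu_t=(1+\kappa_t\Pi_0^\rho k)\,d\mu_0,\qquad\pi_t=(1+a_t+\xi)\rho,\qquad p_t(z|W)=\{1+\kappa_t(\psi-k)\}\,q(z|W).$$
For large $n$, these are probability laws and satisfy (A3). They meet both $\delta$ constraints because $\kappa=o(\delta)$. By (15), the mean over $\xi$ of $\mathbb E_{\mu_t}\chi^2(\pi_t\|\rho)$ is at most
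$$(1+C\kappa)\Big\{\frac{\kappa^2(1-\gamma)^2V_1}8+\kappa\max(\nu_+,\nu_-)\Big\}\le(1+C\kappa)\,\varepsilon^2\Big\{\frac{B_1^2}{B^2}+\frac{B_2}B\Big\}\le\frac{1+C\kappa}{1+\eta}\,\varepsilon^2<\varepsilon^2.\tag{18}$$

Averaging over $\xi$ gives a law $\bar P_t$ for one observation. Its density with respect to $P_0$ is
$$f_t=(1+\kappa_t\Pi_0^\rho k)\{1+\kappa_t(\psi-k)\}\big[\{1+a_t(X,Y)\}\{1+a_t(X,Y')\}+t\Sigma_++(1-t)\Sigma_-\big].$$
This is a polynomial in $t$ with bounded coefficients. By (17), uniformly in $t$,
$$\|f_t-1\|_\infty=o(1),\qquad\|\partial_tf_t-\kappa\psi^*\|_{L^2(P_0)}=o(\kappa).$$

Let $I_t$ be the Fisher information of this path, and let $\theta(t)=\theta_{\bar P_t}$. By Lemma S2, we may differentiate $\mathbb E_0[f_t\nabla\ell(\theta(t))]=0$ implicitly. Uniformly in $t$, we obtain
$$I_t=\kappa^2\{U+o(1)\},\qquad\frac d{dt}v^\top\theta(t)=-v^\top A_{\bar P_t}^{-1}\mathbb E_0[\nabla\ell(\theta(t))\,\partial_tf_t]=\kappa\{G+o(1)\}.\tag{19}$$

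**Step 3: Approximation by members of $\mathcal P$.** Fix a large $n$ and fix $t$. Partition the prompt space into $N$ cells of $\mu_0$-mass $1/N$. In each cell, use an independent copy of the randomness that defines $\xi$. Every realization gives a law $P^{(N)}$ with conditionally independent responses. Its density $f^{(N)}$ with respect to $P_0$ is bounded by $C$ and has mean $f_t$.

For a bounded function $F$, the quantity $\mathbb E_0Ff^{(N)}$ is a sum of $N$ independent terms, each at most $C\|F\|_\infty/N$ in absolute value. By Hoeffding's inequality and the Borel–Cantelli lemma, it converges almost surely to $\mathbb E_0Ff_t$ as $N\to\infty$. The same argument applies to the average $\chi^2$ divergence. By (18), almost surely $P^{(N)}\in\mathcal P$ for all large $N$.

Choose a realization for which these conclusions hold on a countable dense set of bounded functions in $L^1(P_0)$. The densities are uniformly bounded, so the convergence extends to all $F\in L^1(P_0)$. It then extends to the $n$-fold product laws and all $F\in L^1(P_0^n)$, because linear combinations of product functions are dense.

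Let $T$ have finite worst-case risk, so that $T\in L^2(P_0^n)$. Its first two moments under $P^{(N)}$ converge to those under $\bar P_t$. The risks $L_{P^{(N)}}$ converge pointwise and are uniformly Lipschitz, so they converge uniformly. Hence $\theta_{P^{(N)}}\to\theta(t)$. The variance, absolute bias and MSE of $T$ under $\bar P_t$ are therefore bounded by their suprema over $\mathcal P$.

**Step 4: Information inequalities.** Let $\bar V$ and $\bar b$ be the worst-case variance and absolute bias of $T$ over $\mathcal P$. The Cramér–Rao inequality gives $|\frac d{dt}\mathbb E_{\bar P_t}T|\le(nI_t\bar V)^{1/2}$. Integrate over $[0,1]$, use (19), and divide by $\kappa$. Since $2/\kappa=B\sqrt s$,
$$G+o(1)\le\{U+o(1)\}^{1/2}(n\bar V)^{1/2}+B\sqrt s\,\bar b.$$
Applying $2xy\le x^2+y^2$ to both products gives
$$n\bar V+s\bar b^2\ge2G-U-B^2-o(1).$$
The $o(1)$ term does not depend on $T$. Use (16), let $n\to\infty$, and then let $\eta\downarrow0$. This proves the lower bound in (5).

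For (6), take $s=n/10$, and give $t$ the prior density $w(t)=30t^2(1-t)^2$, whose Fisher information is $40$. The van Trees inequality (Gill and Levit, 1995) states that
$$\int\mathbb E_{\bar P_t}\{T-v^\top\theta(t)\}^2w(t)\,dt\ge\frac{\{\int v^\top\theta'(t)\,w(t)\,dt\}^2}{n\int I_t\,w(t)\,dt+40}.$$
Here $40/(n\kappa^2)=B^2$. By Step 3 and (19),
$$\sup_{P\in\mathcal P}n\,\mathbb E_P(T-v^\top\theta_P)^2\ge\frac{\{G+o(1)\}^2}{U+B^2+o(1)}\ge2G-U-B^2-o(1).$$
Applying (16) as before completes the proof. ∎

## S.5 Proofs of Corollaries 4 and 5

*Proof of Corollary 4.* Let $s$ be $n$ or $n/10$. The middle term of (4) tends to $0$ if $n\varepsilon^2\to0$, and to $V_1$ if $n\varepsilon^2\to\infty$.

If $n\varepsilon^4\to0$, choosing fixed thresholds that bound all the eigenvalues shows that the last term tends to $0$. That term is always at most $V_2$. If $n\varepsilon^4\to\infty$, the minimizing thresholds must therefore tend to zero, and dominated convergence shows that the term tends to $V_2$. The two sides of (6) thus agree in all three regimes.

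For attainment, apply Theorem 1, using $\|\pi-\rho\|_1^2\le\chi^2(\pi\|\rho)$. Lemmas S1 and S2 and boundedness of the scores give, uniformly over $\mathcal P$,
$$v^\top A_P^{-1}H_jA_P^{-1}v\to V_j\quad(j=1,2),\qquad n\operatorname{Var}_P(v^\top\widehat\theta)\to V_0+V_1+V_2.$$
Each of the three estimators has bias $o(n^{-1/2})$ in its own regime, so it attains the stated limit.

Finally, take $\mu=\mu_0$, $p=q$ and $\pi=(1+\varepsilon a\sqrt{2/V_1})\rho$. This law belongs to $\mathcal P$ for small $\varepsilon$. By Theorem 1 and (1), the bias of $v^\top\widetilde\theta_1$ is $-\varepsilon\sqrt{2V_1}+o(\varepsilon)$ when $n\varepsilon^2\to\infty$. ∎

*Proof of Corollary 5.* Since $\bar\theta$ is an interior maximizer of $J$, we have $\nabla J(\bar\theta)=0$ and $-\nabla^2J(\bar\theta)\succeq0$. For either estimator $\theta$, Taylor's theorem gives
$$\mathbb EJ(\theta)=J(\bar\theta)+\tfrac12\operatorname{tr}\big\{\nabla^2J(\bar\theta)\,\mathbb E(\theta-\bar\theta)(\theta-\bar\theta)^\top\big\}+O(\mathbb E\|\theta-\bar\theta\|^3).$$
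The remainder is $O(n^{-3/2})$ by Lemma S1. Subtract the two expansions and apply Theorem 1 with $\gamma=0$. ∎
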